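# An Iterative Method of Extragradient Type with Step Sizes Independent of the Asymptotic Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strongly monotone Lipschitz variational inequality in a Hilbert space. Its feasible set, assumed nonempty, is described by a system of variational inequalities with inverse-strongly monotone operators, finitely many nonexpansive mappings, and an asymptotically nonexpansive mapping $T$. Existing methods tie their parameters to the rate at which the Lipschitz constants of $T^n$ tend to one. We give a modified implicit extragradient method that converges in norm with no condition on this rate, no asymptotic regularity and no compactness. Its step sizes must lie below thresholds that depend on $T$ only through its fixed-point set. If $T$ is the only constraint, or leaves the solution set of the other constraints invariant, explicit step sizes work for every such $T$. In general some prior information is necessary: in infinite dimension, no deterministic algorithm based on evaluations of $T$ converges, even weakly, on all consistent problems. On certain classes of problems whose fixed-point sets are parallel affine subspaces, our method succeeds whenever any deterministic algorithm does.

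**Keywords:** asymptotically nonexpansive mapping; system of variational inequalities; implicit method; strong convergence; resisting oracle.

**2010 AMS Subject Classification:** 47H09, 47H10, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection and $\mathrm{Fix}(T)$ for the fixed-point set of a mapping $T$. A mapping $T:C\to C$ is *asymptotically nonexpansive* [1] if there are constants $\theta_n\ge0$ with $\theta_n\to0$ and
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\qquad\forall x,y\in C.$$
More generally, we say that $T$ is *of asymptotically nonexpansive type* if for each $x\in C$ there are $\theta_n(x)\in[0,\infty]$ with $\theta_n(x)\to0$ and
$$\|T^nx-T^ny\|\le\|x-y\|+\theta_n(x)(1+\|x-y\|)\qquad\forall y\in C.\tag{1.1}$$
For bounded $C$ this is Kirk's notion [2].

An operator $A:C\to H$ is *$\sigma$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\sigma\|x-y\|^2$ on $C$. An operator $B$ is *$\alpha$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$. Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, Ceng, Wang and Yao [3] studied the problem of finding $(p,q)\in C\times C$ with
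$$\begin{cases}\langle\mu_1B_1q+p-q,\,x-p\rangle\ge0&\forall x\in C,\\ \langle\mu_2B_2p+q-p,\,x-q\rangle\ge0&\forall x\in C.\end{cases}$$
The first components of its solutions are the fixed points of $G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$. For nonexpansive mappings $T_1,\dots,T_N$ on $C$, put
$$D=\mathrm{Fix}(G)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i),\qquad\Omega=D\cap\mathrm{Fix}(T).$$
Our problem is to find $x^*\in\Omega$ such that
$$\langle Ax^*,p-x^*\rangle\ge0\qquad\forall p\in\Omega.\tag{1.2}$$

Building on Cai, Shehu and Iyiola [4] (see also [5]), Fong [6] treated (1.2) for a strongly monotone Lipschitz operator of the form $A=\rho F-\nu f$. The iteration in [6] is
$$\begin{cases}z_n=G(s_nx_n+(1-s_n)z_n),\\ y_n=\beta_nx_n+(1-\beta_n)T_N^n\cdots T_1^nz_n,\\ x_{n+1}=P_C[\alpha_n\nu f(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\rho F)T^ny_n],\end{cases}\tag{1.3}$$
where $T_i^n=(1-\delta_n^i)I+\delta_n^iT_i$. Besides bounded variation of the parameters, the strong convergence theorem there assumes that $\alpha_n\to0$ and
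$$\frac{\theta_n}{\alpha_n}\to0,\qquad\sum_{n=1}^\infty\|T^{n+1}y_n-T^ny_n\|<\infty.\tag{1.4}$$

The second condition in (1.4) can be avoided by averaging the powers of $T$, as Shimizu and Takahashi [7] and Shioji and Takahashi [8] showed for a single mapping. The first condition is more persistent. The weights in [7, 8] and in Lim and Xu [9] are chosen in terms of $\theta_n$, and so are the half-spaces in the hybrid method of Kim and Xu [10]. Without information on $\theta_n$, Cesàro means converge weakly [11], and strong convergence to an unspecified fixed point has been studied for completely continuous mappings [12]. We know of no earlier method that converges in norm for every asymptotically nonexpansive mapping with a fixed point and uses no such information.

This paper determines to what extent the first condition in (1.4) can be removed.

- Theorem 3.1 solves (1.2) with neither condition in (1.4), for every continuous $T$ of asymptotically nonexpansive type. It uses a modification of (1.3), whose step sizes must be small in terms of $A$ and the sets $C$, $D$ and $\mathrm{Fix}(T)$.
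- Corollaries 3.1 and 3.2 give explicit step sizes in several cases. In particular, one fixed algorithm converges in norm to $P_{\mathrm{Fix}(T)}u$ for every such $T$ that has a fixed point.
- Theorem 3.2 exhibits classes of problems on which our step size condition can be met exactly when some deterministic algorithm converges.
- Theorem 3.3 shows that, in infinite dimension, no deterministic algorithm solves all consistent instances of (1.2) from evaluations of $T$ alone.

The method runs several copies of a hybrid steepest descent iteration [13], each with a constant step, and selects one by comparing neighbors. The selection is a variant of Lepskii's balancing principle [14]. The same device underlies the classical proof that uniform limits of Baire class one functions are of Baire class one. The negative results use the resisting oracle technique of Nemirovsky and Yudin [15], and they resemble Bakushinskii's theorem [16] on regularization with an unknown noise level. For computability questions about nonexpansive mappings, see Neumann [17].

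## 2. Preliminaries

We begin with a standard fact about sequences.

**Lemma 2.1.** *Let $\Gamma_n\ge0$, let $\{t_n\}$ be bounded, and let $\tau_n\in[0,1]$ with $\sum\tau_n=\infty$. If $\Gamma_{n+1}\le(1-\tau_n)\Gamma_n+\tau_nt_n$ for all large $n$, then $\limsup\Gamma_n\le\limsup t_n$.*

*Proof.* If $c>\limsup t_n$, then eventually $(\Gamma_{n+1}-c)_+\le(1-\tau_n)(\Gamma_n-c)_+$. Hence $(\Gamma_n-c)_+\to0$. □

**Lemma 2.2.** *Let $G,T_1,\dots,T_N$ be nonexpansive self-mappings of $C$ with common fixed-point set $D\ne\emptyset$, and put*
$$S=\frac{I+T_N}{2}\cdots\frac{I+T_1}{2}\,G.$$
*For $s\in(0,1]$ and $x\in C$, the equation $z=S(sx+(1-s)z)$ has a unique solution $z=J_sx$ in $C$. Moreover:*

(a) $\|J_sx-p\|\le\|x-p\|$ *for $p\in D$;*

(b) *if $s_n\to0$ and $\{x_n\}\subset C$ is bounded, then every weak cluster point of $\{J_{s_n}x_n\}$ lies in $D$.*

*Proof.* For $p\in D$ we have $\|\frac12(y+T_iy)-p\|^2\le\|y-p\|^2-\frac14\|y-T_iy\|^2$. Suppose that $Sx=x$. Adding these inequalities along the product and using $\|Gx-p\|\le\|x-p\|$, we see that no averaged factor moves $Gx$. Thus $x=Gx\in D$, and so $\mathrm{Fix}(S)=D$.

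Banach's principle gives $z=J_sx$. The inequality $\|z-p\|\le s\|x-p\|+(1-s)\|z-p\|$ gives (a). Finally, $\|z-Sz\|\le s\|x-z\|$. Hence (b) follows from Browder's demiclosedness principle [18]: if $S$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $Sz=z$. □

For $T$ satisfying (1.1), write
$$M_nx=\frac1n\sum_{j=n+1}^{2n}T^jx,\qquad\bar\theta_n(x)=\frac1n\sum_{j=n+1}^{2n}\theta_j(x).$$
Then $\bar\theta_n(x)\to0$ for each $x$. The next lemma adapts the familiar argument of nonlinear ergodic theory; compare [7, 11].

**Lemma 2.3.** *Let $T:C\to C$ be continuous and of asymptotically nonexpansive type, with $\mathrm{Fix}(T)\ne\emptyset$. Then $\mathrm{Fix}(T)$ is closed and convex, and:*

(a) $\|M_nx-p\|\le\|x-p\|+\bar\theta_n(p)(1+\|x-p\|)$ *for $x\in C$ and $p\in\mathrm{Fix}(T)$;*

(b) *if $\{x_n\}\subset C$ is bounded, then every weak cluster point of $\{M_nx_n\}$ lies in $\mathrm{Fix}(T)$.*

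*Proof.* By continuity, $\mathrm{Fix}(T)$ is closed, and $T^lw\to w$ implies $Tw=w$. Let $w=(1-t)p+tq$ with $p,q\in\mathrm{Fix}(T)$ and $t\in[0,1]$. Then
$$\|T^lw-w\|^2=(1-t)\|T^lw-p\|^2+t\|T^lw-q\|^2-t(1-t)\|p-q\|^2.$$
By (1.1), the upper limit of the right side is at most zero. This proves convexity. Part (a) is the average of (1.1).

For (b), let $M_nx_n\rightharpoonup w\in C$ along a subsequence. Applying (1.1) at a fixed point gives $R$ and $j_0$ with $\|T^jx_n-w\|\le R$ for all $j\ge j_0$ and all $n$. Fix $l$ so large that $\varepsilon_l=\theta_l(w)(1+R)$ is finite. For $j\ge j_0$,
$$\|T^{j+l}x_n-T^lw\|^2\le\|T^jx_n-w\|^2+\varepsilon_l(2R+\varepsilon_l).$$
Average this over $n<j\le2n$. Replacing $T^{j+l}x_n$ by $T^jx_n$ changes the average on the left by $O(1/n)$. Expanding the squares, we obtain
$$\|w-T^lw\|^2+2\langle M_nx_n-w,\,w-T^lw\rangle\le\varepsilon_l(2R+\varepsilon_l)+O(1/n).$$
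Let $n\to\infty$ along the subsequence, and then let $l\to\infty$. It follows that $T^lw\to w$, so $Tw=w$. □

The following function measures the error of a quadratic penalization of (1.2).

**Lemma 2.4.** *Let $D,E\subset C$ be closed and convex, let $x^*$ solve (1.2) on $\Omega=D\cap E$, and let $\sigma>0$. For $y\in C$ and $a>0$, put $\varrho(y)=\max\{d(y,D),d(y,E)\}$ and*
$$\omega(a)=\sup_{y\in C}\Big\{\langle Ax^*,x^*-y\rangle-\frac\sigma4\|y-x^*\|^2-\frac{\varrho(y)^2}{4a}\Big\}.\tag{2.1}$$

(a) *The function $\omega$ is finite, nonnegative and nondecreasing, and $\omega(a)\to0$ as $a\to0$.*

(b) *If $d(y,\Omega)\le\varepsilon+\kappa\varrho(y)$ on $C$, then $\omega(a)\le\varepsilon\|Ax^*\|+a\kappa^2\|Ax^*\|^2$.*

*Proof.* Clearly $\omega$ is nondecreasing and $0\le\omega(a)\le\|Ax^*\|^2/\sigma$. Suppose that $a_j\to0$ and that the expression in braces, evaluated at $(y_j,a_j)$, is at least $c>0$. Then $\{y_j\}$ is bounded and $\varrho(y_j)\to0$. Any weak cluster point $y$ lies in $\Omega$ and satisfies $\langle Ax^*,x^*-y\rangle\ge c$. This contradicts (1.2) and proves (a).

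By (1.2),
$$\langle Ax^*,x^*-y\rangle\le\langle Ax^*,P_\Omega y-y\rangle\le\|Ax^*\|\,(\varepsilon+\kappa\varrho(y)).$$
Subtracting $\varrho(y)^2/(4a)$ and maximizing over the value of $\varrho(y)$ gives (b). □

By a *deterministic algorithm* for mappings $T:H\to H$ we mean the following procedure. In round $n$ it chooses $q_n\in H$, receives the exact vector $Tq_n$, and outputs $x_n\in H$. Queries and outputs are arbitrary functions of the answers received so far, and may depend on all data other than $T$. A method that needs finitely many evaluations of $T$ per iterate fits this definition by repeating its latest iterate while it computes the next one.

**Lemma 2.5.** *Let $H=X\oplus Y\oplus Z$ be an orthogonal sum with $\dim Z=\infty$, and let $0<\varepsilon\le\frac12$. Let $v_0,v_1,\dots\in Y$ satisfy*
$$v_i\ne v_{i-1}\quad(i\ge1),\qquad\sum_{i\ge1}\|v_i-v_{i-1}\|^{1/2}\le\varepsilon.$$
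*Let $U_0,U_1\subset X$, and write $U_i=U_{i\bmod2}$. For every deterministic algorithm there is an asymptotically nonexpansive $T:H\to H$ with the following properties. Each $T^n$ is $(1+3\varepsilon)$-Lipschitz,*
$$\sum_{n\ge1}\sup_{x\in H}\|T^{n+1}x-T^nx\|<\infty,\tag{2.2}$$
*and $\mathrm{Fix}(T)=X\times\{v^*\}\times\{w^*\}$ for some $v^*\in Y$, $w^*\in Z$. Moreover, the $X$-components $p_n$ of the outputs satisfy one of the following:*

(i) *$v^*=v_i$ for some $i$, and $p_n\notin U_i$ for all large $n$;*

(ii) *$v^*=\lim v_i$, and $\{p_n\}$ visits each of $U_0$ and $U_1$ infinitely often.*

*Proof.* **Step 1. We construct a family of mappings.** Take an orthonormal sequence $\{e_k\}\subset Z$, numbers $c_k\in(0,1]$ with $\sum c_k<\infty$, and vectors $\lambda_k\in Y$ with $\sum\|\lambda_k\|^2\le\varepsilon^2$. Starting from $c_0=1$ and $n_0=0$, define
$$\eta_k=\frac{\varepsilon2^{-k}}{n_{k-1}+1},\qquad n_k=n_{k-1}+\Big\lceil\frac{c_k}{\eta_kc_{k-1}}\Big\rceil.$$
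On $Q=\prod_{k\ge1}[0,c_k]\subset\ell^2$, with the convention $\xi_0=1$, put
$$(\Psi\xi)_k=\min\{c_k,\ \xi_k+\eta_k\xi_{k-1}\},\qquad h(\xi)=v_0+\sum_{k\ge1}\xi_k\lambda_k.$$
Define the nonexpansive mapping $\pi:Z\to Q$ by $(\pi w)_k=P_{[0,c_k]}\langle w,e_k\rangle$, and set
$$T(p,v,w)=\Big(p,\ h(\Psi\pi w),\ \sum_{k\ge1}(\Psi\pi w)_ke_k\Big).$$
For $n\ge1$, the power $T^n$ is given by the same formula with $\Psi^n$ in place of $\Psi$.

**Step 2. Every such $T$ has the stated mapping properties.** Write $\xi^n=\Psi^n\xi$. All increments are nonnegative, so
$$\xi_k^n=\min\Big\{c_k,\ \xi_k+\eta_k\sum_{j=0}^{n-1}\xi_{k-1}^j\Big\}.\tag{2.3}$$
Induction on $k$ shows that $\xi_k^n=c_k$ for all $n\ge n_k$. Hence $c=(c_k)_{k\ge1}$ is the only fixed point of $\Psi$, and
$$\mathrm{Fix}(T)=X\times\{h(c)\}\times\Big\{\sum_k c_ke_k\Big\}.$$

For $\xi,\zeta\in Q$, let $d_k=\sup_{n\ge0}|\xi_k^n-\zeta_k^n|$, so that $d_0=0$. The terms with $j\ge n_{k-1}$ in (2.3) are the same for $\xi$ and $\zeta$. Therefore
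$$d_k\le|\xi_k-\zeta_k|+\eta_kn_{k-1}d_{k-1}\le|\xi_k-\zeta_k|+\varepsilon2^{-k}d_{k-1}.$$
By induction $d_k\le2\|\xi-\zeta\|$, and hence $d_k\le|\xi_k-\zeta_k|+\varepsilon2^{1-k}\|\xi-\zeta\|$.

Let $j(n)$ be the least $k$ with $n_k>n$. Then $j(n)\to\infty$, and the coordinates of $\xi^n-\zeta^n$ with $k<j(n)$ vanish. Consequently the Lipschitz constant of $T^n$ is at most
$$\Big(1+\sum_{k\ge j(n)}\|\lambda_k\|^2\Big)^{1/2}\big(1+\varepsilon2^{2-j(n)}\big).$$
This quantity tends to $1$ and does not exceed $1+3\varepsilon$.

Finally, $0\le\xi_k^{n+1}-\xi_k^n\le\eta_kc_{k-1}$, and this difference vanishes for $n\ge n_k$. Thus
$$\sum_{n\ge1}\sup_x\|T^{n+1}x-T^nx\|\le2\sum_{k\ge1}n_k\eta_kc_{k-1}\le2\sum_{k\ge1}(\varepsilon2^{-k}+c_k)<\infty.$$

**Step 3. We choose the parameters against the algorithm.** Keep a counter $i$, initially $0$. In round $n$, after receiving $q_n$, choose a unit vector $e_n\in Z$ orthogonal to $e_1,\dots,e_{n-1}$ and to the $Z$-components of $q_1,\dots,q_n$.

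Call round $n$ a *switch* if $n\ge2$ and $p_{n-1}\in U_i$. At a switch, increase $i$ by one and then put
$$c_n=\|v_i-v_{i-1}\|^{1/2},\qquad\lambda_n=\frac{v_i-v_{i-1}}{c_n}.$$
In any other round put $c_n=2^{-n}$ and $\lambda_n=0$. These choices meet the requirements of Step 1. After round $n$ we have $v_0+\sum_{k\le n}c_k\lambda_k=v_i$.

Let $w$ be the $Z$-component of $q_n$. Whatever happens in later rounds, $(\pi w)_k=0$ for $k\ge n$, and hence $(\Psi\pi w)_k=0$ for $k>n$. So $Tq_n$ is determined by the parameters already chosen, and we return this vector. All answers therefore agree with the mapping $T$ obtained at the end. Finitely many switches give (i), and infinitely many give (ii). □

## 3. Main Results

The following conditions are assumed in this section.

(C1) $B_1,B_2:C\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, respectively, with $0<\mu_1\le2\alpha$ and $0<\mu_2\le2\beta$. The mappings $T_1,\dots,T_N:C\to C$ are nonexpansive.

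(C2) $T:C\to C$ is continuous and of asymptotically nonexpansive type, and $\Omega\ne\emptyset$.

(C3) $A:C\to H$ is $\sigma$-strongly monotone and $L$-Lipschitz, with $0<\sigma\le L$.

(C4) $\{s_n\}\subset(0,1]$ tends to zero, and $\{r_n\}$ is a nondecreasing unbounded sequence of positive integers.

By (C1), the mappings $I-\mu_jB_j$ are nonexpansive, and hence so is $G$. The set $\Omega$ is closed and convex. Problem (1.2) has a unique solution $x^*$, because $P_\Omega(I-aA)$ is a contraction for small $a>0$. Let $S$ be as in Lemma 2.2, let $\varrho$ and $\omega$ be as in Lemma 2.4 with $E=\mathrm{Fix}(T)$, and put $b=1+\|Ax^*\|/L$.

**Theorem 3.1.** *Let the step sizes $a_k$ satisfy*
$$0<a_k\le\frac{\sigma}{4^{k+1}L^2},\qquad\omega(a_k)\le\frac{\sigma b^2}{4^{k+1}}\qquad\forall k\ge1.\tag{3.1}$$
*For each $k$, start from an arbitrary $x_n^k\in C$ at the first $n$ with $r_n\ge k$, and iterate*
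$$\begin{cases}z_n^k=S(s_nx_n^k+(1-s_n)z_n^k),\\ y_n^k=\frac12(z_n^k+M_nz_n^k),\\ x_{n+1}^k=P_C(y_n^k-a_kAy_n^k).\end{cases}\tag{3.2}$$
*Let $k(n)$ be the largest $k\in\{1,\dots,r_n\}$ such that*
$$\|x_n^{j+1}-x_n^j\|\le2^{2-j}\Big(1+\frac{\|Ax_n^1\|}{L}\Big)\qquad\text{for all }1\le j<k.\tag{3.3}$$
*Then $x_n^{k(n)}\to x^*$ in norm.*

*Condition (3.1) holds whenever each $a_k$ lies below a positive threshold that depends on $T$ only through $\mathrm{Fix}(T)$.*

*Proof.* The last assertion follows from Lemma 2.4(a), since $x^*$, $b$ and $\omega$ depend on $T$ only through $\mathrm{Fix}(T)$.

In Steps 1–3 we study one sequence $\{x_n\}$ generated by (3.2), with $a_k$ replaced by a variable step $\alpha_n$. Writing $\vartheta_n=\bar\theta_n(x^*)$, we assume that
$$0<\alpha_n\le a\le\frac{\sigma}{4L^2}\ \text{ for large }n,\qquad\sum\alpha_n=\infty,\qquad\frac{\vartheta_n}{\alpha_n}\to0.\tag{3.4}$$
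A constant step $a\le\sigma/(4L^2)$ satisfies (3.4), however slowly $\vartheta_n$ tends to zero. Put
$$g=-Ax^*,\qquad\Gamma_n=\|x_n-x^*\|^2,\qquad w_n=M_nz_n,\qquad\Delta_n=\tfrac14\|z_n-w_n\|^2,$$
and
$$h_n=\langle g,y_n-x^*\rangle-\frac\sigma4\|y_n-x^*\|^2-\frac{\Delta_n}{4a}.$$

**Step 1. We show that, for large $n$,**
$$\Gamma_{n+1}\le(1-\sigma\alpha_n)\Gamma_n+3\vartheta_n(1+\Gamma_n)+2\alpha_n(h_n+a\|g\|^2).\tag{3.5}$$
Lemma 2.2(a) gives $\|z_n-x^*\|^2\le\Gamma_n$. Once $\vartheta_n\le1$, Lemma 2.3(a) gives
$$\|w_n-x^*\|^2\le\Gamma_n+3\vartheta_n\big(1+\sqrt{\Gamma_n}\big)^2\le\Gamma_n+6\vartheta_n(1+\Gamma_n).$$
By the parallelogram law,
$$\|y_n-x^*\|^2\le\Gamma_n-\Delta_n+3\vartheta_n(1+\Gamma_n).\tag{3.6}$$
Next use strong monotonicity, the bound $\|Ay_n\|^2\le2L^2\|y_n-x^*\|^2+2\|g\|^2$, and $2\alpha_nL^2\le\sigma/2$. They yield
$$\begin{aligned}\Gamma_{n+1}&\le\|y_n-x^*-\alpha_nAy_n\|^2\\&\le\big(1-\tfrac32\sigma\alpha_n\big)\|y_n-x^*\|^2+2\alpha_n\langle g,y_n-x^*\rangle+2\alpha_n^2\|g\|^2\\&\le(1-\sigma\alpha_n)\|y_n-x^*\|^2+\tfrac12\Delta_n+2\alpha_n(h_n+a\|g\|^2).\end{aligned}$$
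Since $1-\sigma\alpha_n\ge\frac34$, substituting (3.6) proves (3.5).

**Step 2. We show that $\{x_n\}$ is bounded.** We have $h_n\le\|g\|^2/\sigma$, and $3\vartheta_n\le\sigma\alpha_n/2$ for large $n$. Hence (3.5) gives
$$\Gamma_{n+1}\le\big(1-\tfrac12\sigma\alpha_n\big)\Gamma_n+\tfrac12\sigma\alpha_nR$$
for some constant $R$ and all large $n$. Thus $\{\Gamma_n\}$ is bounded, and so are $\{z_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{h_n\}$.

**Step 3. We show that**
$$\limsup_{n\to\infty}\|x_n-x^*\|^2\le\frac2\sigma\big(\omega(a)+a\|Ax^*\|^2\big).\tag{3.7}$$
Choose a subsequence along which $h_n$ tends to its upper limit, $z_n\rightharpoonup z$ and $w_n\rightharpoonup w$. Lemmas 2.2(b) and 2.3(b) give $z\in D$ and $w\in\mathrm{Fix}(T)$. Along this subsequence $y_n\rightharpoonup y=\frac12(z+w)\in C$, and
$$\varrho(y)^2\le\tfrac14\|z-w\|^2\le\liminf\Delta_n.$$
Weak lower semicontinuity of the norm and (2.1) now give $\limsup h_n\le\omega(a)$. Apply Lemma 2.1 to (3.5), with $\tau_n=\sigma\alpha_n$, to obtain (3.7).

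**Step 4. We show that $k(n)\to\infty$.** Apply (3.7) with the constant step $a_k$. By (3.1) and $\|Ax^*\|\le Lb$,
$$\limsup_{n\to\infty}\|x_n^k-x^*\|\le2^{-k}b\qquad\forall k\ge1.\tag{3.8}$$
Let $b_n=1+\|Ax_n^1\|/L$. Since $|b_n-b|\le\|x_n^1-x^*\|$, we get
$$\tfrac12b\le\liminf b_n\le\limsup b_n\le\tfrac32b.$$
For each fixed $j$, it follows that
$$\limsup_{n\to\infty}\|x_n^{j+1}-x_n^j\|\le\tfrac32\,2^{-j}b<2^{1-j}b\le\liminf_{n\to\infty}2^{2-j}b_n.$$
So each individual inequality in (3.3) holds for all large $n$. As $r_n\to\infty$, we conclude that $k(n)\to\infty$.

**Step 5. We show that $x_n^{k(n)}\to x^*$.** Fix $k$. For large $n$ we have $k(n)\ge k$, and (3.3) gives
$$\|x_n^{k(n)}-x_n^k\|\le\sum_{j\ge k}2^{2-j}b_n=2^{3-k}b_n.$$
Together with (3.8), this yields $\limsup_n\|x_n^{k(n)}-x^*\|\le13\cdot2^{-k}b$. Letting $k\to\infty$ completes the proof. □

Condition (3.1) involves $x^*$. It can be verified without knowing $x^*$ when a regularity estimate for the pair of sets $D$, $\mathrm{Fix}(T)$ is available, in the spirit of [19]. No bound on $d(y,\mathrm{Fix}(T))$ in terms of $\|y-Ty\|$ is needed.

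**Corollary 3.1.** *Suppose that numbers $\kappa_k\ge1$ satisfy*
$$d(y,\Omega)\le\frac{\sigma}{4^{k+1}L}+\kappa_k\varrho(y)\qquad\forall y\in C,\ k\ge1.\tag{3.9}$$
*Then the method (3.2)–(3.3) converges in norm to $x^*$ with $a_k=\sigma4^{-k-1}(\kappa_kL)^{-2}$. One may take:*

(a) *$\kappa_k=3$ if $T(D)\subset D$, in particular if $T$ commutes with $G,T_1,\dots,T_N$;*

(b) *$\kappa_k=3$ if $G,T_1,\dots,T_N$ map $\mathrm{Fix}(T)$ into itself;*

(c) *$\kappa_k=3+4^{k+1}RL/\sigma$ if $D$ is the intersection of $C$ with a closed ball of radius $R$.*

*Proof.* Lemma 2.4(b) gives
$$\omega(a_k)\le\frac{\sigma}{4^{k+1}}\Big(\frac{\|Ax^*\|}{L}+\frac{\|Ax^*\|^2}{L^2}\Big)\le\frac{\sig b^2}{4^{k+1}},$$
so (3.1) holds. It remains to check (3.9) in the three cases. Fix $y\in C$, and let $z=P_Dy$ and $w=P_{\mathrm{Fix}(T)}y$. Then $\|z-w\|\le2\varrho(y)$.

(a) All $M_nz$ lie in $D$. By Lemma 2.3 they have a weak cluster point $q\in\Omega$ with $\|q-w\|\le\|z-w\|$. Hence $\|y-q\|\le3\varrho(y)$.

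(b) The contraction that defines $J_sw$ maps $\mathrm{Fix}(T)$ into itself, so $J_sw\in\mathrm{Fix}(T)$. By Lemma 2.2, $\{J_{s_n}w\}$ has a weak cluster point $q\in\Omega$ with $\|q-z\|\le\|w-z\|$. Again $\|y-q\|\le3\varrho(y)$.

(c) Let $c$ be the center of the ball, and let $d\le2\varrho(y)$ be the distance from $w$ to the ball. If $d=0$, then $w\in\Omega$. Otherwise let $q$ be the first point of the ball on the segment from $w$ to $x^*$. Then $q\in\Omega$ and $\langle w-q,q-c\rangle\ge0$, so $\|w-q\|^2\le(R+d)^2-R^2$. Therefore, for every $\varepsilon>0$,
$$d(y,\Omega)\le3\varrho(y)+2\sqrt{R\varrho(y)}\le\varepsilon+(3+R/\varepsilon)\varrho(y).$$
Take $\varepsilon=\sigma4^{-k-1}/L$. □

**Corollary 3.2.** *Let $T:C\to C$ be continuous and of asymptotically nonexpansive type, with $\mathrm{Fix}(T)\ne\emptyset$, and let $u\in C$. For each $k\ge1$, put $x_k^k=u$ and*
$$x_{n+1}^k=4^{-k-1}u+(1-4^{-k-1})\,\frac{x_n^k+M_nx_n^k}{2}\qquad\forall n\ge k.$$
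*Let $k(n)$ be the largest $k\le n$ such that $\|x_n^{j+1}-x_n^j\|\le2^{2-j}(1+\|x_n^1-u\|)$ for all $1\le j<k$. Then $x_n^{k(n)}\to P_{\mathrm{Fix}(T)}u$ in norm.*

*Proof.* Take $B_1=B_2=0$, $T_i=I$, $Ax=x-u$ and $r_n=n$. Then $D=C$, $\sigma=L=1$, and (3.9) holds with $\kappa_k=1$. □

When a rate for $\theta_n$ is known, one sequence suffices and no geometric information is needed. The next statement follows the line of [8] and is included for comparison with [6].

**Corollary 3.3.** *Let $\alpha_n>0$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\bar\theta_n(x^*)/\alpha_n\to0$. Then the iteration (3.2), with $\alpha_n$ in place of $a_k$, converges in norm to $x^*$.*

*Proof.* Condition (3.4) holds for every small $a>0$. Let $a\to0$ in (3.7). □

We turn to necessity. In the next two theorems we take $C=H$, $B_1=B_2=0$, $N=1$, $T_1=P_D$ and $A=I$, where $D$ is a given closed convex set. Thus $\sigma=L=1$, and $x^*$ is the point of least norm in $\Omega$.

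**Theorem 3.2.** *Let $H=X\oplus Y\oplus Z$, with $X,Y$ finite dimensional and $Z$ infinite dimensional. Let $D=D_0\times Z$, where $D_0\subset X\oplus Y$ is compact and convex. Let $V$ be a nonempty closed subset of the projection of $D_0$ onto $Y$, and for $v\in V$ let $\phi(v)$ be the point of least norm in $\{p:(p,v)\in D_0\}$. Denote by $\mathcal T$ the class of all asymptotically nonexpansive $T:H\to H$ such that*
$$\mathrm{Fix}(T)=X\times\{v\}\times\{w\}\quad\text{for some }v\in V,\ w\in Z.$$
*The following are equivalent.*

(a) *Some deterministic algorithm converges weakly to $x^*$ for every $T\in\mathcal T$.*

(b) *The function $\phi$ is continuous on $V$.*

(c) *One sequence $\{a_k\}$ satisfies (3.1) for every $T\in\mathcal T$.*

*Proof.* For $T\in\mathcal T$ we have $x^*=(\phi(v),v,w)$. Theorem 3.1 gives (c)⇒(a), since each of its iterates uses finitely many evaluations of $T$.

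(a)⇒(b). Suppose that $\phi$ is discontinuous at $v$. Choose $r>0$ and $v_j'\to v$ in $V$ with $\|\phi(v_j')-\phi(v)\|\ge3r$. Put $v_{2j}=v$ and $v_{2j+1}=v_j'$. After passing to a subsequence of $\{v_j'\}$, we may apply Lemma 2.5 with $\varepsilon=\frac12$ and
$$U_0=\{p:\|p-\phi(v)\|<r\},\qquad U_1=\{p:\|p-\phi(v)\|>2r\}.$$
For any algorithm, the resulting $T$ belongs to $\mathcal T$. In case (i) of the lemma, $p_n$ eventually avoids the open neighborhood $U_i$ of $\phi(v_i)$. In case (ii), $\{p_n\}$ diverges. As $X$ is finite dimensional, in neither case do the outputs converge weakly to $x^*$.

(b)⇒(c). The function $(v,p',v')\mapsto\langle\phi(v),\phi(v)-p'\rangle$ is continuous on the compact set $V\times D_0$, and it is nonpositive where $v'=v$. Hence for each $\varepsilon>0$ there is $\kappa\ge0$ with
$$\langle\phi(v),\phi(v)-p'\rangle\le\varepsilon+\kappa\|v-v'\|\qquad\forall v\in V,\ (p',v')\in D_0.$$
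Let $T\in\mathcal T$ and $y\in H$, and write $P_Dy=(p',v',w')$. The distance from $P_Dy$ to $\mathrm{Fix}(T)$ is at most $2\varrho(y)$, so $\|(v-v',w-w')\|\le2\varrho(y)$. Therefore
$$\langle x^*,x^*-y\rangle\le\langle x^*,x^*-P_Dy\rangle+\|x^*\|\varrho(y)\le\varepsilon+(2\kappa+3\|x^*\|)\varrho(y).$$
Since $b=1+\|x^*\|$, it follows that
$$\omega(a)\le\varepsilon+a(2\kappa+3\|x^*\|)^2\le\big(\varepsilon+a(2\kappa+3)^2\big)b^2.$$
Thus $\omega(a)/b^2\to0$ as $a\to0$, uniformly on $\mathcal T$. This is (c). □

**Theorem 3.3.** *Every infinite dimensional Hilbert space $H$ contains a closed convex set $D$ with the following property. For every deterministic algorithm and every $\varepsilon\in(0,\frac12]$, there is an asymptotically nonexpansive $T:H\to H$ such that all $T^n$ are $(1+3\varepsilon)$-Lipschitz, (2.2) holds and $\Omega\ne\emptyset$, but the outputs do not converge weakly to any point of $\Omega$.*

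*Proof.* Write $H=\mathbb R\oplus\mathbb R^2\oplus Z$ and put $D=D_0\times Z$, where
$$D_0=\big\{(p,t,s):\ p,s\in[0,1],\ -\sqrt{(1-p)s}\le t\le\sqrt{ps}\,\big\}.$$
This set is compact, and it is convex because the geometric mean is concave. For $|t|\le1$, its fiber $\{p:(p,t,t^2)\in D_0\}$ equals $\{1\}$ if $t>0$, equals $\{0\}$ if $t<0$, and equals $[0,1]$ if $t=0$.

Let $t_i=\tau(-\frac14)^i$ and $v_i=(t_i,t_i^2)$. For small $\tau>0$, Lemma 2.5 applies with $U_0=(\frac23,\infty)$ and $U_1=(-\infty,\frac13)$. In both of its cases $\Omega\ne\emptyset$. In case (i), $\Omega$ is a single point whose first coordinate lies in the open set $U_i$, and $p_n$ eventually avoids $U_i$. In case (ii), $\{p_n\}$ diverges. □

**Remark 3.1.** Relative to [4, 6], Theorem 3.1 drops both conditions in (1.4) and all bounded variation assumptions, and it admits non-Lipschitz $T$. Unlike the methods of [7–10], it makes no use of $\theta_n$. In exchange, the iteration is modified and (3.1) is required.

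Some requirement of this kind is unavoidable. With fixed parameter sequences, (1.3) is a deterministic algorithm. Theorem 3.3 therefore shows that $\theta_n/\alpha_n\to0$ cannot simply be deleted from [6, Theorem 3.1], even when the second condition in (1.4) holds uniformly. We claim no convergence rate, and Theorems 3.2 and 3.3 do not address randomized algorithms.

**Remark 3.2.** Iteration $n$ uses $2nr_n$ evaluations of $T$, against $n$ in (1.3), and $r_n$ may grow arbitrarily slowly.

The implicit equation need not be solved exactly. Let $\tilde z$ be the result of $l_n$ Picard iterations for it, started at $x$. For $p\in D$,
$$\|\tilde z-p\|\le\|x-p\|,\qquad\|\tilde z-J_{s_n}x\|\le2(1-s_n)^{l_n}\|x-p\|.$$
If $l_ns_n\to\infty$, both conclusions of Lemma 2.2 remain valid for $\tilde z$. The proof of Theorem 3.1 uses nothing else about this step, so the theorem also holds for the resulting explicit method.
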